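\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm{stat}}}
\newcommand{\Rm}{\mathcal{R}_{\mathrm{mem}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}

\title{The Memory--Sample Tradeoff\\ in Distortion Risk Measure Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation methods for Distortion Risk Measures (DRMs) keep a table of quantile estimates, and their accuracy is tied to its size. This paper determines how much memory the problem requires. For a strongly concave DRM observed through score-function samples, we find, up to logarithmic factors, the smallest error achievable by any algorithm that reads $n$ samples once and retains $B$ bits. The result covers every distortion function that is concave or convex near $0$ and near $1$, apart from Value-at-Risk. The error is the sum of a statistical term and a memory term. Both are explicit in the wavelet coefficients of the distortion, and the second depends only on the product $nB$. For Lipschitz output densities, about $n^{1/4}$ bits always suffice to match unlimited memory, and this exponent is sharp. Polylogarithmic memory suffices if the derivative of the distortion has bounded variation or H\"older exponent at least $1/4$. For every smaller exponent, polynomial memory can be necessary. For an average of $K$ equally spaced quantiles with $2\le K\le n^{1/6}$, the optimal mean squared error is $(n\min\{B,K\})^{-2/3}$.
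\end{abstract}

\section{Introduction}

A Distortion Risk Measure (DRM) evaluates a random outcome by a weighted average of its quantiles. The weights come from a distortion function $w$. Different choices give Value-at-Risk (VaR), Conditional Value-at-Risk (CVaR), the Wang transform, and the probability weighting of Cumulative Prospect Theory (CPT). The gradient of a DRM involves the whole output distribution, so an algorithm that sees its samples one at a time must remember something about that distribution.

\citet{jiang2025} use a table of $N$ recursively updated quantiles. Their Distortion-Measure form (DM-form) also stores a gradient for each quantile. Their Quantile-Function form (QF-form) needs no such gradients but requires a smooth $w$, and their hybrid form stores gradients only at the jumps of $w$. After $n$ samples, the mean squared error (MSE) bounds for the first two are essentially $n^{-4/7}+N^{-2}$ and $n^{-2/3}+N^{-2}$. The table therefore grows polynomially with the desired accuracy. The authors conclude from their experiments that multiple recursions are needed to carry information forward, and reducing their number is a main aim of \citet{cao2026}. These results concern particular algorithms. They do not say whether a table is needed at all, or what is lost when it is too small.

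We answer both questions. Let $\mathcal E(n,B)$ be the smallest worst-case root MSE with which the optimizer can be found from $n$ samples using $B$ bits of memory. Once $B$ is polylogarithmic and large enough to hold the decision variable, we prove that, up to logarithmic factors,
\[
\mathcal E(n,B)\ \asymp\ n^{-1/2}+\Rs(n)+\Rm(nB),
\]
where $\Rs$ and $\Rm$ are computed from $w$ by formula (\ref{eq:rates}). Table~\ref{tab:main} lists some consequences.

\begin{table}[h]
\centering
\caption{The tradeoff for Lipschitz densities in fixed dimension, with logarithmic factors omitted. The last column is the memory needed to do as well as with unlimited memory.}
\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Distortion function & Minimax MSE & Bits\\
\midrule
$w'$ of bounded variation, or $\frac14$-H\"older & $n^{-1}$ & polylogarithmic\\
Hardest $w$ with $\gamma$-H\"older $w'$, $0<\gamma<\frac14$ & $n^{-1}+(nB)^{-4(1+\gamma)/5}$ & $n^{(1-4\gamma)/(4+4\gamma)}$\\
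$K$ equal jumps, $2\le K\le n^{1/6}$ & $(n\min\{B,K\})^{-2/3}$ & $K$\\
General $w$ & $n^{-1}+\Rs(n)^2+O(B^{-4})$ & at most $n^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is as follows. A feature of $w$ of width $h$ at probability level $z$ interacts with the output density near the $z$-quantile. To measure this interaction, an algorithm must know where that quantile lies to within $h$. If the density has $s$ bounded derivatives, a few stored numbers give this accuracy on a \emph{window} of levels of length $h^{1/(s+1)}$. With $B$ bits, an algorithm can therefore watch about $B$ windows at a time. We show that no way of encoding the data does substantially better.

Our contributions are the following.
\begin{itemize}
\item We prove a lower bound that holds for all adaptive randomized algorithms with $B$ bits of memory (Theorem~\ref{th:lower}). It shows that the output distribution may have to be stored in polynomial detail even though the answer is a single number.
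\item We give an algorithm that attains this bound up to logarithmic factors, simultaneously in $n$, $B$ and $w$ (Theorem~\ref{th:upper}). It stores no quantile gradients, even at jumps.
\item We identify the sharp smoothness threshold for small memory, and the sharp amount of memory that suffices for all distortions (Corollaries~\ref{cor:universal}--\ref{cor:jumps}). For every distortion in the experiments of \citet{jiang2025}, polylogarithmic memory beyond the decision variable is enough.
\end{itemize}

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} present the algorithm and the lower bound, and Section~\ref{sec:trade} combines them. Proofs are in the appendix.

\section{Problem Formulation \& Preliminaries}\label{sec:form}

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. A query at $\theta\in\Theta$ returns a fresh pair $(Y,S)$. The observable $Y\in[0,1]$ has distribution function $F(\cdot;\theta)$ and density $f(\cdot;\theta)$, and $S\in\mathbb R^d$ is the score of the simulation input. A distortion function is a nondecreasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Let $\mu$ be the probability measure on $[0,1]$ with $\mu((z,1])=w(1-z)$ for almost every $z$. We seek the maximizer $\theta^*$ of
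\[
\J(\theta)=\int_0^1 w(1-F(y;\theta))\,dy=\int F^{-1}(z;\theta)\,\mu(dz).
\]
Fix an integer $s\ge1$ and constants $L\ge 2$ and $\tau\in(0,1/4]$.

\begin{assumption}\label{a:model}
(a) $F$ is continuously differentiable on $[0,1]\times\Theta$, $\|S\|\le L$, and $\nabla_\theta F(y;\theta)=\E[S\one\{Y\le y\}]$.
(b) $f\ge1/L$, and the weak $y$-derivatives of $f$ and of $\nabla_\theta F$ of orders $0,\dots,s$ are bounded by $L$ on $[0,1]$.
(c) $\J$ is $(1/L)$-strongly concave and $\nabla\J$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:tail}
On each of $(0,2\tau)$ and $(1-2\tau,1)$, the function $w$ is concave or convex.
\end{assumption}

The case $s=1$ of Assumption~\ref{a:model} corresponds to the setting in which \citet{jiang2025} bound the total error of the QF-form. Assumption~\ref{a:tail} allows infinite slopes at the endpoints, as in the Wang and CPT distortions. It places no restriction on $w$ in between.

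Write $g=-\nabla_\theta F$, and let $D(z)=(g/f)(F^{-1}(z))$ be the gradient of the $z$-quantile, where $\theta$ is suppressed. The DM- and QF-forms are the identities
\begin{equation}\label{eq:forms}
\nabla\J=\int D(z)\,\mu(dz),\qquad \int_0^1D(z)\phi(z)\,dz=\int_0^1g(y)\,\phi(F(y))\,dy ,
\end{equation}
the second being valid for every integrable $\phi$.

A \emph{$B$-bit algorithm} has states $\M_0,\dots,\M_n\in\{0,1\}^B$, with $\M_0$ fixed. Its $k$th query is a function of $\M_{k-1}$, its next state is a function of $(\M_{k-1},Y_k,S_k)$, and its output $\hat\theta$ is a function of $\M_n$. These measurable functions may depend freely on $k$, $n$, $w$, the constants above, and a random seed. Only information about past samples is charged. Define
\[
\mathcal E(n,B)=\inf_{B\text{-bit algorithms}}\ \ \sup_{\text{models satisfying Assumption \ref{a:model}}}\big(\E\|\hat\theta-\theta^*\|^2\big)^{1/2}.
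\]

We now define the rate. Fix a compactly supported orthonormal wavelet $\psi$ with scaling function $\varphi$, both of class $C^{s+1}$. Such a pair exists with $\psi$ orthogonal to the polynomials of degree at most $s$ and equal to a finite combination of the functions $\varphi(2\cdot-k)$ \citep[Chapters 6--7]{daubechies1992}. For a scale $h\in\{1,\frac12,\frac14,\dots\}$ and $i\in\mathbb Z$, put
\[
c_{h,i}=\int_{[\tau,1-\tau]}\psi(z/h-i)\,\mu(dz),\qquad \ell=h^{1/(s+1)}.
\]
The \emph{windows} at scale $h$ are the index sets $W=\{i: z_W\le ih<z_W+\ell\}$, where $z_W\in\ell\mathbb Z$. Let $c_h=(c_{h,i})_{i\in\mathbb Z}$ and $c_{h,W}=(c_{h,i})_{i\in W}$. For a finitely supported vector $c$, let
\begin{equation}\label{eq:K}
\mathcal K(c;a,b)=\max\{\langle\beta,c\rangle:\|\beta\|_\infty\le a,\ \|\beta\|_2\le b\}=\min_{\bar c}\{a\|c-\bar c\|_1+b\|\bar c\|_2\},
\end{equation}
where the second equality is convex duality. Finally, set
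\begin{equation}\label{eq:rates}
\Rs(n)=\sup_h\,\mathcal K\big(c_h;h^s,(nh)^{-1/2}\big),\qquad
\Rm(t)=\sup_h\sum_W\mathcal K\big(c_{h,W};h^s,(th)^{-1/2}\big),
\end{equation}
and $\mathcal R(n,B)=n^{-1/2}+\Rs(n)+\Rm(nB)$. Unless stated otherwise, constants depend only on $s$, $L$, $\tau$ and the wavelet. In particular, they do not depend on $w$, $n$, $B$ or $d$.

\section{Related Literature}\label{sec:lit}

\textbf{Sensitivity Analysis and Optimization of DRMs.}
\citet{glynn2021} estimate DRM sensitivities from a stored batch. Policy gradient methods based on order statistics also work with batches \citep{vijayan2021,parmas2026}. \citet{hu2022} replace the batch by coupled recursions for a single quantile, and \citet{jiang2025} do so for general DRMs. \citet{jiang2025b} let the number of quantile trackers vary during a run. Closest in aim to this paper are \citet{cao2026}, who use outputs without scores. They prove that a DRM has an exact representation through finitely many outputs and quantiles if and only if its distortion is piecewise polynomial, and they approximate other distortions by polynomials. Their result limits one type of representation. It does not limit general algorithms.

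\textbf{Inference with Limited Memory.}
Tight space bounds are known for quantile summaries of worst-case streams \citep{karnin2016,cormode2020}. They do not apply to independent samples, for which a quantile can be estimated in very little space \citep{guha2009}. Memory--sample tradeoffs are known for other tasks, including sparse detection \citep{shamir2014}, parity learning \citep{raz2016} and uniformity testing \citep{diakonikolas2019}. Our lower bound borrows four ideas. They are the division of a stream into blocks \citep{shamir2014}, a trace bound on the information in a short message \citep{barnes2020}, the treatment of random-sign perturbations as a quadratic form \citep{acharya2020}, and the control of adaptive choices by mutual information \citep{russo2016}. Our algorithm borrows first-order bias correction for density functionals \citep{bickel1988} and multilevel telescoping \citep{giles2008}. The term $\Rs$ is a scale-by-scale version of the modulus of continuity of \citet{donoho1991}.

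The contribution of this paper is the dependence on memory. To our knowledge, no lower bound of this kind was known for DRM optimization or for DRM sensitivity estimation.

\section{The Corrected QF-Form: DRM Optimization with Limited Memory}\label{sec:upper}

In this section, we construct a gradient estimator at a fixed $\theta$ and place it inside projected gradient ascent.

\textbf{A two-sample correction.}
Let $P$ be an increasing approximation of $F$, called a pilot, and let $p=P'$. Substituting $P$ for $F$ in the QF-form can cause an error of order $\|p-f\|_\infty$ when $\phi$ is rough. We use instead
\begin{equation}\label{eq:T}
T(P)=\int g(y)\,\phi(P(y))\Big(2-\frac{f(y)}{p(y)}\Big)dy,
\end{equation}
whose error is quadratic in $p-f$ (Lemma~\ref{lem:bias}). Read the samples in consecutive pairs $(Y',S')$, $(Y,S)$. For functions $\omega,\tilde\omega$ on $[0,1]$, let
\[
Z(\omega,\tilde\omega)=-S\Big(2\int_Y^1\omega(y)\,dy-\one\{Y\le Y'\}\,\tilde\omega(Y')\Big).
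\]
This is linear in $(\omega,\tilde\omega)$, and Assumption~\ref{a:model} gives
\begin{equation}\label{eq:Z}
\E Z=\int g\,(2\omega-f\tilde\omega)\,dy,\qquad \E\|Z\|^2\le C\big(\|\omega\|_2^2+\|\tilde\omega\|_2^2\big).
\end{equation}
Thus $Z(\phi(P),\phi(P)/p)$ is unbiased for $T(P)$.

\textbf{Sweeps.}
A fine pilot is too large to store, so we produce it one piece at a time. Take an interval $V\subset[0,1]$ of length $v$ and a budget $m\le n$ such that $\varepsilon:=m^{-1/2}\ln^2n\le v^{s+1}$. The cells of level $j$ are the $2^j$ equal subintervals of $V$, of length $v_j=2^{-j}v$. Let $j_*$ be the largest $j$ with $v_j^{s+1}\ge\varepsilon$, and let $m_j=\lceil2^{-j}m\rceil$. Let $\Pi_j$ interpolate a function on each cell of level $j$ by a polynomial of degree $s$, at $s+1$ equally spaced nodes that include the endpoints.

A \emph{sweep} starts from $P_0=\Pi_0\hat F$, where $\hat F$ is the empirical distribution function of $m_0$ fresh observations. It then visits the cells depth first, from left to right. At a cell $I$ of level $j<j_*$, it takes $m_j$ fresh observations, with empirical distribution function $\hat F_I$, and sets
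\begin{equation}\label{eq:refine}
P_{j+1}=P_j+(\Pi_{j+1}-\Pi_j)\hat F_I\quad\text{on }I.
\end{equation}
This update needs $2s+1$ counters. Only the counters of the current cell and its ancestors are kept, so a sweep occupies $O(\ln^2n)$ bits. The increment vanishes at the endpoints of $I$, so every $P_j$ is continuous. Write $p_j=P_j'$.

\textbf{Decomposition of the gradient.}
Let $h_0$ be a small dyadic constant. Expanding $D$ in wavelets on $[\tau,1-\tau]$ gives (Lemma~\ref{lem:decomp})
\begin{equation}\label{eq:decomp}
\nabla\J=\int D\phi_*\,dz+\sum_{h\le h_0}\sum_ic_{h,i}D_{h,i},\qquad D_{h,i}=\frac1h\int D(z)\psi(z/h-i)\,dz,
\end{equation}
where the known function $\phi_*$ collects the two tails and the coarse scales. At each scale, the same lemma provides a vector $\bar c$, vanishing wherever $c_h$ does, with
\begin{equation}\label{eq:cbar}
h^s\|c_h-\bar c\|_1+\frac{\|\bar c\|_2}{\sqrt{nh}}+\frac{\sum_W\|\bar c_W\|_2}{\sqrt{nBh}}\le\Rs(n)+\Rm(nB).
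\end{equation}
For a large constant $C_0$, let $n_0=n/(C_0\ln^3n)$ and $N=\lfloor B/(C_0\ln^2n)\rfloor$. To each window with $\bar c_W\neq0$, assign
\[
\phi_W(z)=\frac1h\sum_{i\in W}\bar c_i\,\psi(z/h-i),\qquad
m_W=n_0\min\Big\{1,\frac{N\|\bar c_W\|_2}{\sum_{W'}\|\bar c_{W'}\|_2}\Big\},\qquad
\varepsilon_W=\frac{\ln^2n}{\sqrt{m_W}}.
\]

\textbf{Jobs.}
All jobs add their contributions, pair by pair, to one accumulator $\hat\Gamma\in\mathbb R^d$.

The \emph{window job} for $W$ estimates $\int D\phi_W$. It first locates the $z_W$-quantile by $\lceil\log_2n\rceil$ bisection steps with $\lceil m_W\rceil$ observations each, obtaining $y_W$. It then sweeps $V_W=[y_W-4L\ell,y_W+4L\ell]$ with budget $m_W$. Put $\omega_j=\phi_W(P_j)$ and $\tilde\omega_j=\omega_j/p_j$, with $\omega_{-1}=\tilde\omega_{-1}=0$. On entering a cell $I$ of level $j\le j_*$, the job adds the average over $m_j$ fresh pairs of
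\begin{equation}\label{eq:incr}
Z\big((\omega_j-\omega_{j-1})\one_I,\ (\tilde\omega_j-\tilde\omega_{j-1})\one_I\big).
\end{equation}

The \emph{regular job} estimates $\int D\phi_*$ and needs no correction. It sweeps $[0,1]$ with budget $n_0$. Let $\delta=Cn_0^{-1/2}\ln^2n$ be the bound on $\|P_{j_*}-F\|_\infty$ given by Lemma~\ref{lem:sweep}, and put $\phi^\delta=\phi_*\one_{[\delta,1-\delta)}$ and $\omega=\phi^\delta(P_{j_*})$. At each cell $I$ of level $j_*$, the job adds the average of $Z(\omega\one_I/2,0)$ over $1+\lfloor n_0\int_I|\omega|\rfloor$ fresh pairs.

\begin{algorithm}[h]
\caption{Corrected QF-Form with $B$ Bits}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Distortion function $w$, sample size $n$, memory $B$
\State \textbf{Initialize:} $\theta=0$
\For{$\lceil L^4\ln n\rceil$ rounds}
\State Set $\hat\Gamma=0$, and make all queries of this round at $\theta$
\State Run the regular job
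\For{each dyadic $h\in[n^{-1/2},h_0]$}
\State Run the window jobs with $\varepsilon_W\le h$ on the common stream, $N$ at a time
\EndFor
\State Project $\hat\Gamma$ onto the ball of radius $L^2$
\State Replace $\theta$ by the projection of $\theta+L^{-3}\hat\Gamma$ onto $\Theta$
\EndFor
\State \textbf{Output:} $\hat\theta=\theta$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, a waiting job starts as soon as a running one ends. A round is abandoned, with $\hat\Gamma=0$, if it exceeds its equal share of the $n$ samples, or if a window job finds $V_W\not\subset[0,1]$ or a pilot slope below $1/(2L)$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{a:model} and~\ref{a:tail} hold. There are constants $h_0,C_0,C$ such that, for $n\ge\max\{d,3\}$ and $B\ge B_0:=C_0(d+\ln n)\ln n$, Algorithm~\ref{alg} can be implemented as a $B$-bit algorithm with $n$ samples, and
\[
\big(\E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le C(\ln n)^6\,\mathcal R(n,B).
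\]
\end{theorem}

\begin{remark}\label{rem:value}
Evaluating a DRM never requires much memory. Extend $w$ by constants outside $[0,1]$. If $\|P-F\|_\infty\le\delta$, then
\[
\Big|\int_0^1w(1-P)\,dy-\J\Big|\le L\int_0^1[w(z+\delta)-w(z-\delta)]\,dz\le2L\delta .
\]
One sweep therefore estimates $\J(\theta)$ at the rate $n^{-1/2}$, up to logarithms, with $O(\ln^2n)$ bits, for every $w$. The obstruction in the next section is specific to gradients and optimizers.
\end{remark}

\section{The Lower Bound: Why Quantiles Must Be Stored}\label{sec:lower}

In this section, we show that Algorithm~\ref{alg} cannot be improved by more than logarithmic factors. VaR has to be set aside. For a single quantile, the density multiplies the gradient by a positive scalar and plays no part in the optimality condition.

\begin{assumption}\label{a:spread}
For every interval $I$ of length $\tau$, $\mu([\tau,1-\tau]\setminus I)\ge\tau$.
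\end{assumption}

This holds for all small $\tau$ unless the restriction of $\mu$ to $(0,1)$ is zero or a single atom. In those cases, $\J$ is constant or an affine function of one VaR.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{a:tail} and~\ref{a:spread} hold. There are $L_0,c>0$, depending only on $s$, $\tau$ and the wavelet, such that for all $L\ge L_0$ and all $n,B,d\ge1$,
\[
\mathcal E(n,B)\ge c\,\mathcal R(n,B).
\]
\end{theorem}

The hard models are one-step decision problems with four actions, a known policy parameterization and unknown reward distributions. Each window receives a random sign $\xi_W$, which shifts its quantiles by $\pm h/4$. A hidden bit $\sigma$ switches on a weak perturbation $\xi_W\Delta_W$ of the density in every window. The shifts align these perturbations with the features of $w$, so their effects on the optimizer add up.

The signs are easy to learn, because the shifts are much more visible than the perturbations. An algorithm may learn some signs, use them, discard them and learn others. It may also store summaries of the data and decode them later. The following theorem rules out all such strategies. In it, $R_k$ represents everything that sample $k$ reveals about the signs through the shifts.

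\begin{theorem}\label{th:info}
Let $n^{-1/2}\le h\le1/2$, $K\le1/h$ and $\eta>0$. Let $\Delta_1,\dots,\Delta_K$ be functions on $[0,1]$ with disjoint supports such that
\[
\int\Delta_i=0,\qquad\|\Delta_i\|_2^2\le\eta,\qquad\|\Delta_i\|_\infty^2\le\min\{\eta/h,\,h^2\}.
\]
Let $\nu$ and $\nu_\xi$, $\xi\in\{-1,1\}^K$, be laws with $\KL(\nu_\xi\|\nu)\le C_1h$. Given $\sigma\in\{0,1\}$ and $\xi$, let $U_1,R_1,\dots,U_n,R_n$ be independent, where $U_k$ has density $1+\sigma\sum_i\xi_i\Delta_i$ and $R_k\sim\nu_\xi$. Let $\mathbb P_{\sigma,\xi}$ be the joint law of the seed and the final state of a $B$-bit algorithm that reads $(U_k,R_k)$ at step $k$. Then, with $C$ depending only on $C_1$,
\[
2^{-K}\sum_\xi\KL(\mathbb P_{1,\xi}\,\|\,\mathbb P_{0,\xi})\le C\,nB\eta .
\]
\end{theorem}

The divergence between the laws of the complete data can be of order $nK\eta$. Limited memory replaces $K$ by $B$, even if all the signs are revealed after the last sample.

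\section{The Memory--Sample Tradeoff}\label{sec:trade}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the main result.

\begin{theorem}\label{th:main}
If Assumptions~\ref{a:tail} and~\ref{a:spread} hold, $L\ge L_0$, $n\ge\max\{d,3\}$ and $B\ge B_0$, then
\[
c\le\frac{\mathcal E(n,B)}{n^{-1/2}+\Rs(n)+\Rm(nB)}\le C(\ln n)^6 .
\]
\end{theorem}

A target accuracy thus imposes two separate requirements, one on $n$ and one on $nB$. The proofs give the same bounds for estimating $\nabla\J(0)$, so the tradeoff also governs sensitivity analysis.

We now evaluate the rate. The first corollary is the counterpart of the $N^{-2}$ term in \citet{jiang2025}. The MSE attributable to memory is at most of order $B^{-4}$ when $s=1$, and $B^{-12}$ when $s=2$.

\begin{corollary}\label{cor:universal}
For every $w$, we have $\Rs(n)\le Cn^{-s/(2s+1)}$ and
\[
\Rm(nB)\le C\min\big\{(nB)^{-s/(2s+1)},\ \Rs(n)+B^{-s(s+1)}\big\}.
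\]
Under the conditions of Theorem~\ref{th:main}, $\max\{B_0,n^{1/(2s(s+1))}\}$ bits are therefore as good as unlimited memory, up to logarithmic factors in the error.
\end{corollary}

The next corollary locates the smoothness at which memory starts to matter. Its constants may depend on $w$. Put $\gamma_s=1/(2s+2)$.

\begin{corollary}\label{cor:smooth}
(a) Suppose that on $[\tau,1-\tau]$, $\mu$ is the sum of a density of bounded variation and finitely many atoms. Then, for all $B\ge1$, $\mathcal R(n,B)\asymp n^{-1/2}$ if there are no atoms, and $\mathcal R(n,B)\asymp n^{-s/(2s+1)}$ otherwise.

(b) Suppose that on $[\tau,1-\tau]$, $\mu$ has a $\gamma$-H\"older density, with $0<\gamma<1$. Then
\[
\mathcal R(n,B)^2\le C\big(n^{-1}+(nB)^{-(s+\gamma)/(s+\gamma_s)}\big),
\]
which is $O(n^{-1})$ for all $B$ if $\gamma\ge\gamma_s$.

(c) For every $\gamma\in(0,\gamma_s)$, some $w\in C^{1,\gamma}[0,1]$ satisfying Assumptions~\ref{a:tail} and~\ref{a:spread} attains the order in (b). For this $w$ and $L\ge L_0$, an MSE of $O(1/n)$ requires $B\ge c\,n^{(\gamma_s-\gamma)/(s+\gamma)}$.
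\end{corollary}

Part (a) covers the S-shaped, Wang, CVaR, CPT and discontinuous distortions tested by \citet{jiang2025}. Letting $\gamma\to0$ in part (c) shows that the exponent $1/(2s(s+1))$ in Corollary~\ref{cor:universal} cannot be lowered, even for continuously differentiable $w$.

The last corollary shows that memory proportional to the number of jumps, as used by the hybrid form, is unavoidable.

\begin{corollary}\label{cor:jumps}
Let $\mu$ be uniform on $K$ equally spaced points running from $1/4$ to $3/4$, with $2\le K\le n^{1/((s+1)(2s+1))}$. Then Assumptions~\ref{a:tail} and~\ref{a:spread} hold with $\tau=1/8$, and, uniformly in $K$,
\[
\mathcal R(n,B)^2\asymp\big(n\min\{B,K\}\big)^{-2s/(2s+1)}.
\]
\end{corollary}

\section{Conclusions}

We have determined how memory and samples trade off in score-based DRM optimization, up to logarithmic factors. A large quantile table is unnecessary for the commonly used distortions. For distortions with many jumps or a rough derivative, large memory is necessary for the best statistical rate, and below that level the error depends on memory and samples only through their product.

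Some limitations remain. We have not optimized the logarithmic factors, and our model does not charge for computation or for the description of $w$. The algorithm changes $\theta$ only $O(\ln n)$ times. The analysis assumes a density bounded away from zero and a distortion that does not oscillate near the endpoints.

\appendix
\section{Proofs of Theorems}

The wavelets at one scale have bounded overlap, so $\|c_h\|_1\le C$. Each window contains at most $2\ell/h$ indices, and at most $C/\ell$ windows have $c_{h,W}\ne0$. We also use $\mathcal K(c;a,b)\le\min\{a\|c\|_1,b\|c\|_2\}$. Consequently, the term of scale $h$ in either supremum in (\ref{eq:rates}), with argument $t$, is at most
\begin{equation}\label{eq:trivial}
C\min\{h^s,(th)^{-1/2}\}.
\end{equation}
Write $\varrho(z)=\min\{z,1-z\}$. Since $\E S=\nabla_\theta F(1;\theta)=0$, we have $\|g(y)\|\le L\varrho(F(y))$ and $\|D(z)\|\le L^2\varrho(z)$. By Assumption~\ref{a:model}(b), the weak derivatives of $D$ up to order $s$ are bounded by $C$.

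\subsection{Auxiliary Results}

\begin{lemma}\label{lem:bias}
Let $P$ be continuous and piecewise $C^1$ on an interval $V\subset[0,1]$, with $p\ge1/(2L)$. Let $\phi$ be supported in $P(V)\cap[0,1]$, and take the integral (\ref{eq:T}) over $V$. Then, with suprema over $V$,
\[
\Big\|T(P)-\int D\phi\Big\|\le C\|\phi\|_1\big(\|P-F\|_\infty+\|p-f\|_\infty^2\big).
\]
\end{lemma}
\begin{proof}
Using $g=fD(F)$ for the first identity and $z=P(y)$ for the second,
\[
T(P)=\int_V\phi(P)\,p\,D(F)\big[1-(1-f/p)^2\big]dy,\qquad\int D\phi=\int_V\phi(P)\,p\,D(P)\,dy .
\]
Now use that $D$ is bounded and Lipschitz, and that $\int_V|\phi(P)|p=\|\phi\|_1$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Call a step of a sweep (the construction of $P_0$, or an increment in (\ref{eq:refine})) \emph{accurate} if it is uniformly within $Cm^{-1/2}\ln n$ of its conditional mean. For a suitable $C$, each step is accurate with conditional probability at least $1-n^{-3}$. If all steps that determine $P_j$ on a cell of level $j\le j_*$ are accurate, then on that cell
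\[
|P_j-F|\le Cv_j^{s+1},\qquad|p_j-f|\le Cv_j^s .
\]
\end{lemma}
\begin{proof}
It suffices to control each step at its at most $2s+1$ nodes. For $P_0$, apply Hoeffding's inequality. For (\ref{eq:refine}), note that $(\Pi_{j+1}-\Pi_j)\one\{Y\le\cdot\}$ is bounded by $C$ on $I$. It vanishes on $I$ unless $Y\in I$, because both operators reproduce constants. Its variance is therefore at most $Cv_j$, and Bernstein's inequality bounds the deviation by
\[
C\big(\sqrt{v_j\ln n/m_j}+\ln n/m_j\big)\le Cm^{-1/2}\ln n .
\]
Here we used $v_j/m_j\le1/m$ and $m_j\ge\sqrt m$, the latter because $2^{j_*}\le1/\varepsilon\le\sqrt m$.

The conditional means of the steps add up to $\Pi_jF$. Since $j\le C\ln n$, we obtain $|P_j-\Pi_jF|\le C\varepsilon\le Cv_j^{s+1}$ on the cell. This difference is a polynomial of degree $s$ on an interval of length $v_j$, so its derivative is at most $Cv_j^s$. By Taylor's theorem, $\Pi_jF-F$ satisfies the same two bounds.
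\end{proof}

\begin{lemma}\label{lem:decomp}
For small $h_0$, identity (\ref{eq:decomp}) holds with $\|D_{h,i}\|\le Ch^s$ and with a right-continuous $\phi_*$ on $(0,1)$ that depends only on $w$ and satisfies
\[
\|\phi_*\|_1+\sup\varrho|\phi_*|+\int\varrho\,|d\phi_*|\le C .
\]
Moreover, a vector $\bar c$ as in (\ref{eq:cbar}) exists at every scale.
\end{lemma}
\begin{proof}
Choose $h_0$ so that every basis function of scale at most $h_0$ whose support meets $[\tau,1-\tau]$ is supported in $[\tau/2,1-\tau/2]$. Vanishing moments give $\|D_{h,i}\|\le Ch^s$ for these wavelets. Hence the expansion of $D$ converges uniformly on $[\tau,1-\tau]$ and can be integrated against $\mu$ there. The scaling functions contribute the integral of $D$ against a function with bounded $C^1$ norm.

Atoms of $\mu$ at $0$ and $1$ contribute nothing, since $D(0)=D(1)=0$. By Assumption~\ref{a:tail}, $\mu$ has a monotone density $u$ on $(0,2\tau)$. If $u$ is nonincreasing, then $zu(z)\le1$, and integration by parts gives $\int z\,|d(u\one_{(0,\tau)})|\le1$. If $u$ is nondecreasing, then $u\le1/\tau$ on $(0,\tau)$. In both cases $u\one_{(0,\tau)}$ satisfies the stated bound. The other tail is symmetric. Let $\phi_*$ be the sum of these three functions.

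Finally, take a minimizer in (\ref{eq:K}) for the term of $\Rs(n)$, and the concatenated minimizers for the term of $\Rm(nB)$. In both vectors we may assume that the $i$th coordinate lies between $0$ and $c_{h,i}$. Let $\bar c_i$ be whichever of the two is closer to $0$. Then the $\ell_2$ terms do not increase, and $\|c_h-\bar c\|_1$ is at most the sum of the two $\ell_1$ terms.
\end{proof}

\begin{lemma}\label{lem:wavelet}
(a) There is a compactly supported $\Psi\in C^{s+1}$ with $\int\Psi=0$ and $\psi(x)=\Psi(x+\frac14)-\Psi(x-\frac14)$.
(b) For every $z\in\mathbb R$ and $h>0$, there are $h'\in2^{\mathbb Z}\cap[h/C,Ch]$ and $i\in\mathbb Z$ with $|\psi(z/h'-i)|\ge1/C$.
\end{lemma}
\begin{proof}
(a) Write $\psi=\sum_kq_k\varphi(2\cdot-k)$. Since $\int\psi=0$, we have $\sum_kq_k=0$, so the partial sums $Q_k=\sum_{j\le k}q_j$ are finitely supported. The function $\Psi(x)=\sum_kQ_k\varphi(2x-\frac12-k)$ satisfies the identity. Moreover, $0=\int x\psi(x)\,dx=-\frac12\int\Psi$.

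(b) Expand $u(x)=(1-|x-z|/h)^+$ as $\sum_{h'\in2^{\mathbb Z}}\sum_iu_{h',i}\psi(x/h'-i)$. We have $|u_{h',i}|\le C\min\{h'/h,h/h'\}$, so the series converges uniformly. For large $C$, the scales outside $[h/C,Ch]$ contribute at most $1/2$ to $u(z)=1$. Only a bounded number of the remaining terms are nonzero at $z$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We may assume that $n$ exceeds a constant, since otherwise any point of $\Theta$ satisfies the bound. We first analyze one round in exact arithmetic, conditionally on its $\theta$.

\textbf{The good event.}
Call a bisection step accurate if its empirical frequency is within $Cm_W^{-1/2}\ln n$ of its mean. There are $O(n^2)$ bisection and sweep steps in a round. By Hoeffding's inequality and Lemma~\ref{lem:sweep}, all are accurate on an event $\mathcal G$ of probability $1-O(1/n)$.

Consider a window job whose steps have all been accurate so far. Bisection gives $|F(y_W)-z_W|\le C\varepsilon_W\le Ch$. Since $h\le\ell^2$, the following statements hold when $h_0$ is small. First, $|F(y_W)-z_W|\le\ell$ and $V_W\subset[0,1]$, so
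\begin{equation}\label{eq:V}
[z_W-3\ell,z_W+3\ell]\subset F(V_W)\subset[z_W-5L^2\ell,z_W+5L^2\ell].
\end{equation}
In particular, the intervals $V_W$ at one scale have bounded overlap. Second, by Lemma~\ref{lem:sweep} with $v=8L\ell$, wherever $P_j$ has been constructed,
\begin{equation}\label{eq:pilot}
|P_j-F|\le Ch2^{-j(s+1)}\le\ell,\qquad|p_j-f|\le C\ell^s2^{-js}\le1/(2L).
\end{equation}
Third, $\phi_W$ is supported in $[z_W-\ell,z_W+2\ell]$. On $\mathcal G$, this interval lies in $P_j(V_W)$ for all $j$.

\textbf{Bias at one scale.}
We have $\|\phi_W\|_2^2=\|\bar c_W\|_2^2/h$, $\|\phi_W'\|_2\le C\|\phi_W\|_2/h$ and $\|\phi_W\|_1\le C\|\bar c_W\|_1$. Put $\Upsilon^2=\sum_W\|\phi_W\|_2^2/m_W$. By the choice of $m_W$ and (\ref{eq:cbar}),
\[
\Upsilon^2\le\frac{\|\bar c\|_2^2}{hn_0}+\frac{(\sum_W\|\bar c_W\|_2)^2}{hn_0N}\le C(\ln n)^5\,\mathcal R(n,B)^2 .
\]
By (\ref{eq:Z}), the conditional means of the contributions (\ref{eq:incr}) of one job telescope to $T(P_{j_*})$. We have $v_{j_*}^{2s}\le v_{j_*}^{s+1}\le C\varepsilon_W$. On $\mathcal G$, Lemmas~\ref{lem:bias} and~\ref{lem:sweep} therefore bound the distance from $T(P_{j_*})$ to $\int D\phi_W$ by $C\|\bar c_W\|_1\varepsilon_W$. A skipped window has $\varepsilon_W>h\ge h^s$, so $\|\int D\phi_W\|$ satisfies the same bound. Two applications of the Cauchy--Schwarz inequality give
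\[
\sum_W\|\bar c_W\|_1\varepsilon_W\le(\ln n)^2\sqrt{2\ell/h}\,\sum_W\frac{\|\bar c_W\|_2}{\sqrt{m_W}}\le C(\ln n)^2\,\Upsilon .
\]
Replacing $c_h$ by $\bar c$ in (\ref{eq:decomp}) costs at most $Ch^s\|c_h-\bar c\|_1\le C\mathcal R(n,B)$.

\textbf{Variance at one scale.}
Simultaneous jobs share their samples, so we use a martingale argument. At each pair, $\hat\Gamma$ is incremented by $Z(\omega,\tilde\omega)$, where $(\omega,\tilde\omega)$ is determined by earlier pairs. It is the sum, over the jobs currently averaging, of the arguments in (\ref{eq:incr}) divided by the relevant $m_j$. Subtract the conditional means, and stop the resulting martingale when an inaccurate step is first completed. On $\mathcal G$, it is never stopped.

By (\ref{eq:Z}) and the bounded overlap of the $V_W$, the predictable quadratic variation of the stopped martingale is at most
\begin{equation}\label{eq:qv}
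C\sum_W\sum_{j}\frac{2^j}{m_W}\big(\|\omega_j-\omega_{j-1}\|_2^2+\|\tilde\omega_j-\tilde\omega_{j-1}\|_2^2\big).
\end{equation}
The norms are taken over the cells of level $j$ entered before stopping, which form an interval. On this interval, every convex combination of $P_{j-1}$ and $P_j$ is continuous with slope at least $1/(2L)$. For $j\ge1$,
\[
\omega_j-\omega_{j-1}=(P_j-P_{j-1})\int_0^1\phi_W'\big((1-t)P_{j-1}+tP_j\big)dt .
\]
A change of variables and (\ref{eq:pilot}) give $\|\omega_j-\omega_{j-1}\|_2\le Ch2^{-j(s+1)}\|\phi_W'\|_2\le C2^{-j}\|\phi_W\|_2$. We also have $\|\omega_j\|_2\le C\|\phi_W\|_2$ and $|1/p_j-1/p_{j-1}|\le C2^{-j}$. These give the same bound for $\tilde\omega_j-\tilde\omega_{j-1}$, and cover $j=0$. Hence (\ref{eq:qv}) is at most $C\Upsilon^2$ on every path, and so is the second moment of the stopped martingale.

\textbf{The regular job.}
Since $\|D\|\le L^2\varrho$, replacing $\phi_*$ by $\phi^\delta$ costs at most $C\delta$. By Lemma~\ref{lem:decomp}, $\int\varrho\,|d\phi^\delta|\le C$, and $\varrho\ge\delta$ on the support of $d\phi^\delta$. Wherever $|P_{j_*}-F|\le\delta$, we have
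\[
|\omega(y)-\phi^\delta(F(y))|\le|d\phi^\delta|\big([F(y)-\delta,F(y)+\delta]\big).
\]
For $z\in[\delta,1-\delta]$, the set $\{y:|F(y)-z|\le\delta\}$ has length at most $2L\delta$, and $\|g\|\le2L\varrho(z)$ on it. Fubini's theorem gives
\[
\int\|g\|\,|\omega-\phi^\delta(F)|\,dy\le C\delta,\qquad\int|\omega|\,dy\le L\|\phi^\delta\|_1+2L\delta\int|d\phi^\delta|\le C .
\]
By (\ref{eq:forms}), the bias is at most $C\delta$ on $\mathcal G$. Since $\|Z(\omega\one_I/2,0)\|\le L\int_I|\omega|$, the martingale part, stopped as above, has second moment at most $C/n_0$.

\textbf{Samples and memory.}
Since $2^{j_*}\le m_W$, a window job lasts at most $Cm_W\ln n$ pairs. The duration of a scale is at most the total length of its jobs divided by $N$, plus the longest length. As $\sum_Wm_W\le Nn_0$ and $m_W\le n_0$, this is at most $Cn_0\ln n$. On $\mathcal G$, the regular job satisfies the same bound. A round thus takes at most $Cn_0\ln^2n$ samples, and for large $C_0$ it is not abandoned on $\mathcal G$.

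Each running job stores $O(\ln n)$ integers of size $O(n)$. The other stored quantities are $\theta$, $\hat\Gamma$ and, between the two samples of a pair, $Y'$ and $\tilde\omega(Y')$. All are polynomially bounded in $n$. Round their coordinates toward zero to multiples of $n^{-10}$. With probability $1-O(n^{-9})$, no comparison of $Y$ with $Y'$ changes, and $\hat\Gamma$ then changes by $O(n^{-8})$. The memory used is $O(d\ln n+N\ln^2n)$, which is at most $B$ for large $C_0$.

\textbf{Conclusion.}
There are at most $\ln n$ scales in $[n^{-1/2},h_0]$. The finer scales contribute at most $Cn^{-1/2}$ to (\ref{eq:decomp}). Since $\|\nabla\J\|\le L^2$, projecting $\hat\Gamma$ does not increase its error, and bounds that error by $2L^2$ off $\mathcal G$. Collecting the estimates,
\[
\big(\E[\|\hat\Gamma-\nabla\J(\theta)\|^2\mid\theta]\big)^{1/2}\le\rho:=C(\ln n)^6\,\mathcal R(n,B).
\]
By Assumption~\ref{a:model}(c), the exact projected step with step size $L^{-3}$ fixes $\theta^*$ and is a contraction with factor $(1-L^{-4})^{1/2}$. The root MSE $e_r$ after $r$ rounds therefore satisfies $e_{r+1}\le(1-L^{-4})^{1/2}e_r+L^{-3}\rho+n^{-9}$, with $e_0\le1$. After $\lceil L^4\ln n\rceil$ rounds it is at most $n^{-1/2}+C\rho$. \qed

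\subsection{Proof of Theorem~\ref{th:info}}

By conditioning on the seed, we may assume that the algorithm is deterministic. Let $E=\sum_i\|\Delta_i\|_2^2$, so that $E\le\min\{K\eta,h^2\}$. The divergence between the laws of the complete data is at most $nE$, which proves the claim if $B\ge K$.

Assume $B<K$, and let $T=\lceil B/h\rceil$. Then $T\le n$, $T\le2B/h$ and $TE\le2Bh\le2$. Divide the stream into at most $2n/T$ blocks of length $T$, padding the last one with samples that are ignored. For a given block, let $A$ consist of the state at its start and its $T$ side observations $R_k$. Let $\M'$ be the state at its end. Given $\xi$, the side observations have the same law under both values of $\sigma$. By data processing and the chain rule, the quantity to be bounded is at most the sum over blocks of
\begin{equation}\label{eq:block}
\E_1\,\KL\big(\mathrm{Law}(\M'\mid A,\xi,\sigma=1)\ \big\|\ \mathrm{Law}(\M'\mid A,\sigma=0)\big),
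\end{equation}
where $\E_1$ averages over $(\xi,A)$ under $\sigma=1$ with $\xi$ uniform. We show that (\ref{eq:block}) is at most $CTB\eta$.

\textbf{Reduction to a quadratic form.}
Fix $A$. Then $\M'$ is a function of the observations $U_1,\dots,U_T$ of the block. Let $\E_0$ denote expectation when these are independent and uniform. Their likelihood ratio is
\[
\Lambda=\prod_{k=1}^T\Big(1+\sum_i\xi_i\Delta_i(U_k)\Big)=1+\langle\xi,X\rangle+\Lambda_2,\qquad X_i=\sum_{k=1}^T\Delta_i(U_k).
\]
The three terms on the right are orthogonal under $\E_0$. Since $TE\le2$,
\[
\E_0\Lambda_2^2=(1+E)^T-1-TE\le2(TE)^2\le2\,(TK\eta)(2Bh)\le4TB\eta .
\]
Let $\bar X=\E_0[X\mid\M']$ and $\Sigma_A=\E_0[\bar X\bar X^\top]$. This matrix depends on $A$ but not on $\xi$. The divergence inside (\ref{eq:block}) is at most the $\chi^2$-divergence, which is
\begin{equation}\label{eq:chi}
\E_0\big(\E_0[\Lambda\mid\M']-1\big)^2\le2\,\xi^\top\Sigma_A\xi+8TB\eta .
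\end{equation}

\textbf{The state at the end of the block.}
The $\Delta_i$ are centered and have disjoint supports, so $\Sigma_A\preceq\E_0XX^\top\preceq T\eta I$. We claim that $\operatorname{tr}\Sigma_A\le CTB\eta$ as well.

For a unit vector $\lambda$, the variable $\sum_i\lambda_i\Delta_i(U_1)$ has mean zero, variance at most $\eta$, and absolute value at most $\sqrt{\eta/h}$. Let $t=\sqrt{B/(T\eta)}\le\sqrt{h/\eta}$. From $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E_0e^{t\langle\lambda,X\rangle}\le e^{Tt^2\eta}=e^B$. Consider a value of $\M'$ that has probability $q>0$ under $\E_0$, and take $\lambda$ in the direction of the corresponding $\bar X$. Jensen's inequality gives $qe^{t\|\bar X\|}\le e^B$, that is,
\[
\|\bar X\|\le t^{-1}\big(B+\ln(1/q)\big).
\]
There are at most $2^B$ values, so those with $\ln(1/q)>B+x$ have total probability at most $e^{-x}$. Hence $\operatorname{tr}\Sigma_A=\E_0\|\bar X\|^2\le CB^2/t^2=CTB\eta$.

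\textbf{The information available at the start.}
The matrix $\Sigma_A$ may be correlated with $\xi$ through $A$. However, the mutual information satisfies
\[
I(\xi;A)\le T\max_\xi\KL(\nu_\xi\|\nu)+B\ln2\le CB .
\]
Fix a value of $A$ and put $Q=\Sigma_A/(2T\eta)\preceq I/2$. Let $\xi'$ be uniform on $\{-1,1\}^K$ and let $\zeta$ be an independent standard Gaussian vector. Then
\[
\E e^{\xi'^\top Q\xi'/2}=\E e^{\langle Q^{1/2}\zeta,\xi'\rangle}\le\E e^{\zeta^\top Q\zeta/2}=\det(I-Q)^{-1/2}\le e^{\operatorname{tr}Q}\le e^{CB}.
\]
Apply the inequality $\E_{\mathbb P}u\le\KL(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^u$, with $\mathbb P$ the joint law of $(\xi,A)$ and $\mathbb Q$ the product of its marginals. It gives
\[
\E_1[\xi^\top\Sigma_A\xi]\le4T\eta\,\big(I(\xi;A)+CB\big)\le CTB\eta .
\]
Together with (\ref{eq:chi}), this bounds (\ref{eq:block}) by $CTB\eta$. Summing over the blocks completes the proof. \qed

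\subsection{Proof of Theorem~\ref{th:lower}}

In this proof, constants do not depend on $L$.

\textbf{A family of models.}
Let $C_2$ be a constant that depends only on $s$ and the wavelet, to be fixed below. Let $a(y)=\alpha y(1-y)$, where $\alpha=1/(9C_2+64)$. Call a pair $(H,b)$ of $C^{s+1}$ functions vanishing at $0$ and $1$ \emph{admissible} if
\[
|H'|\le\tfrac18,\qquad|b|\le a,\qquad|H^{(j)}|\le C_2,\quad|b^{(j)}|\le\alpha\quad(1\le j\le s+1).
\]
At $\theta$, draw an action $x\in\{-1,1\}^2$ with independent coordinates of means $\theta_1/2$ and $\|\theta\|^2/2$. Given $x$, draw $Y$ from the density $1+H'-2x_1b'+2x_2a'$. Let $S$ be the score of $x$. Then $\|S\|\le3$, $f\in[\frac12,2]$, $|f'|\le C_2+1$, and
\[
F(y;\theta)=y+H(y)-\theta_1b(y)+\|\theta\|^2a(y).
\]
Differentiating $F(F^{-1}(z;\theta);\theta)=z$ twice gives, at $y=F^{-1}(z;\theta)$,
\[
-f\,\nabla_\theta^2F^{-1}=2aI+\nabla_\theta f\,D^\top+D\,\nabla_\theta f^\top+f'DD^\top .
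\]
Here $\|D\|\le6a$, $\|\nabla_\theta f\|\le3\alpha$ and $a\le\alpha/4$. The last three terms thus have total norm at most $(36+9(C_2+1))\alpha a\le a$. It follows that $-6aI\preceq\nabla_\theta^2F^{-1}\preceq-aI/2$. For $z\in[\tau,1-\tau]$ we have $a(F^{-1}(z))\ge\alpha\tau/4$, and $\mu([\tau,1-\tau])\ge\tau$. Hence every admissible pair defines a model satisfying Assumption~\ref{a:model} with some constant $L_0$.

Suppose that two such models satisfy $\nabla\J_0(0)=0$ and $\|\nabla\J_1(0)\|\ge r$, so that $r\le C$. The first optimizer is $0$. The second is either on the boundary of $\Theta$ or a zero of $\nabla\J_1$, so its norm is at least $\min\{1,r/L_0\}\ge cr$. If the laws of an algorithm's output under the two models have divergence at most $1/2$, then Pinsker's inequality and the two-point bound give
\begin{equation}\label{eq:lecam}
\max_{\sigma\in\{0,1\}}\big(\E_\sigma\|\hat\theta-\theta^*_\sigma\|^2\big)^{1/2}\ge cr .
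\end{equation}

First take $H=0$ and $b=\sigma\kappa n^{-1/2}a$, with $\kappa\in(0,1)$ a small constant. Each observation contributes divergence at most $C\kappa^2/n$, whatever the query. Also $\|\nabla\J_\sigma(0)\|=\sigma\kappa n^{-1/2}\int a\,d\mu$. Thus $\mathcal E(n,B)\ge cn^{-1/2}$.

By (\ref{eq:trivial}), this accounts for all scales outside $[n^{-1/2},h_0]$, for any small constant $h_0$. Fix $h\in[n^{-1/2},h_0]$ and a vector $\beta$ with $\|\beta\|_\infty\le h^s$ that satisfies one of
\[
\text{(i)}\ \ \|\beta\|_2^2\le\frac1{nh},\qquad\qquad\text{(ii)}\ \ \|\beta_W\|_2^2\le\frac1{nBh}\ \text{ for every }W.
\]
It remains to prove
\begin{equation}\label{eq:goal}
\mathcal E(n,B)\ge c\langle\beta,c_h\rangle-Cn^{-1/2}.
\end{equation}
Indeed, a suitable convex combination of (\ref{eq:goal}) and $\mathcal E(n,B)\ge cn^{-1/2}$ then gives the theorem.

\textbf{Localization.}
We may assume that $\beta_ic_{h,i}\ge0$, and that $\beta_i=0$ whenever $c_{h,i}=0$. In both cases (i) and (ii), $\bar\beta:=\|\beta\|_\infty\le\min\{h,(nh)^{-1/2}\}$.

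Group the windows with $\beta_W\ne0$ according to $z_W/\ell$ modulo $5$ and to $\lfloor8z_W/\tau\rfloor$. Keep the group that contributes most to $\langle\beta,c_h\rangle$, and set the other coordinates to zero. This loses a constant factor. The intervals $(z_W-2\ell,z_W+3\ell)$ of the remaining $K$ windows are disjoint. For small $h_0$, they lie in an interval $I_0$ of length $\tau/4$ that meets $[\tau,1-\tau]$. In particular, $K\le1/h$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $I_0$ and to $0$ outside the concentric interval of length $\tau/2$. Put
\[
b_*=b_0\big(\chi-t_*(1-\chi)a\big),\qquad t_*=\frac{\int\chi\,d\mu}{\int(1-\chi)a\,d\mu}.
\]
Assumption~\ref{a:spread} gives $t_*\le C$. Choose the constant $b_0>0$ so that $|b_*|\le a/2$ and $|b_*^{(j)}|\le\alpha/2$ for $1\le j\le s+1$. Then $b_*=b_0$ on $I_0$ and $\int b_*\,d\mu=0$.

\textbf{Shifts and perturbations.}
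Fix a smooth $\chi_0$ with values in $[0,1]$, supported in $(-2,3)$ and equal to $1$ on $[-1,2]$. With $\Psi$ from Lemma~\ref{lem:wavelet}(a) and $\xi\in\{-1,1\}^K$, define
\[
H_\xi(y)=\frac h4\sum_W\xi_W\,\chi_0\Big(\frac{y-z_W}\ell\Big),\qquad
\Delta_W(y)=\kappa\sum_{i\in W}\beta_i\Psi(y/h-i),\qquad
G_\xi(y)=\sum_W\xi_W\int_0^y\Delta_W .
\]
For small $h_0$, $\Delta_W$ is supported in $[z_W-\ell,z_W+2\ell]$, where $H_\xi=\xi_Wh/4$. Since $\int\Psi=0$ and $h/\ell\le\sqrt h$,
\[
|H_\xi'|\le C\sqrt h,\qquad|G_\xi'|\le C\kappa\bar\beta,\qquad|G_\xi|\le Ch\bar\beta .
\]
Since $\ell^{s+1}=h$ and $\bar\beta\le h^s$, the derivatives of $H_\xi+\sigma G_\xi$ up to order $s+1$ are bounded by a constant that depends only on $s$, $\chi_0$ and $\Psi$. Take this constant as $C_2$.

Let $f_\sigma$ and $Q_\sigma$ be the derivative and the inverse of $y+H_\xi(y)+\sigma G_\xi(y)$, and put
\[
b_\xi=b_*-t_\xi a,\qquad t_\xi=\frac{\int(b_*/f_0)(Q_0(z))\,\mu(dz)}{\int(a/f_0)(Q_0(z))\,\mu(dz)}.
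\]
The denominator is at least $c$. The numerator is $\int b_*\,d\mu+O(\sqrt h)=O(\sqrt h)$. Thus $|t_\xi|\le C\sqrt h\le1/4$, and both pairs $(H_\xi+\sigma G_\xi,b_\xi)$ are admissible. Let $\J_{\sigma,\xi}$ be their objectives. Only the first coordinate of $\nabla\J_{\sigma,\xi}(0)$ can be nonzero, and it equals
\[
\Gamma_{\sigma,\xi}=\int(b_\xi/f_\sigma)(Q_\sigma(z))\,\mu(dz).
\]
By the choice of $t_\xi$, we have $\Gamma_{0,\xi}=0$.

\textbf{Separation of the gradients.}
We have $|Q_1-Q_0|\le Ch\bar\beta$, and $b_\xi/f_1$ is $C$-Lipschitz. On the support of $G_\xi'$, we have $f_0=1$, $f_1=1+O(h)$ and $b_\xi=b_0+O(\sqrt h)$. Since $1/f_1-1/f_0=-G_\xi'/(f_0f_1)$, it follows that, uniformly in $z$,
\[
(b_\xi/f_1)(Q_1(z))-(b_\xi/f_0)(Q_0(z))=-b_0G_\xi'(Q_0(z))+O(\sqrt h\,\bar\beta).
\]
The remainder is $O(n^{-1/2})$. On the support of $\Delta_W$, the map $y+H_\xi(y)$ is a translation, so $\Delta_W(Q_0(z))=\Delta_W(z-\xi_Wh/4)$ for all $z$. Therefore
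\[
\Gamma_{1,\xi}=-b_0\sum_W\xi_W\int\Delta_W(z-\xi_Wh/4)\,\mu(dz)+O(n^{-1/2}).
\]
Add this identity for $\xi$ and for $-\xi$. Lemma~\ref{lem:wavelet}(a) gives
\[
\Gamma_{1,\xi}+\Gamma_{1,-\xi}=b_0\kappa\sum_i\beta_i\int\psi(z/h-i)\,\mu(dz)+O(n^{-1/2}).
\]
Among the indices with $\beta_i\ne0$, the integral differs from $c_{h,i}$ only for a bounded number, located within $Ch$ of $\tau$ or $1-\tau$. There $\mu$ has a bounded density by Assumption~\ref{a:tail}, so the sum differs from $\langle\beta,c_h\rangle$ by $O(h\bar\beta)$. Consequently, for at least half of all $\xi$,
\begin{equation}\label{eq:sep}
\Gamma_{1,\xi}\ge\tfrac12b_0\kappa\langle\beta,c_h\rangle-Cn^{-1/2}.
\end{equation}

\textbf{Indistinguishability.}
Given the action $x$, the density of $Y$ is the average of the two densities
\[
1+2\sigma\sum_W\xi_W\Delta_W\qquad\text{and}\qquad1+2H_\xi'-4x_1b_\xi'+4x_2a' .
\]
Let $U_k$ be a draw from the first. Let $R_k$ consist of four independent draws from the second, one for each action. The answer to any query can be simulated from $(U_k,R_k)$ and the seed: draw $x$, then let a fair coin choose between $U_k$ and the entry of $R_k$ for $x$. Every adaptive $B$-bit algorithm thus becomes a $B$-bit algorithm on the stream $(U_k,R_k)$.

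The second density is within $C\sqrt h$ of the density $1-4x_1b_*'+4x_2a'\ge1/2$, which does not depend on $\xi$. Hence the law of $R_k$ satisfies the hypothesis of Theorem~\ref{th:info}.

In case (ii), for small $\kappa$, the functions $2\Delta_W$ satisfy the remaining hypotheses with $\eta=C\kappa^2/(nB)$. The average divergence is then at most $C\kappa^2$. In case (i), even the complete data have divergence at most $n\|2G_\xi'\|_2^2\le C\kappa^2$. Fix $\kappa$ so that these bounds are at most $1/8$. Then the divergence is at most $1/2$ for at least three quarters of all $\xi$. One of these also satisfies (\ref{eq:sep}), and (\ref{eq:lecam}) yields (\ref{eq:goal}). \qed

\subsection{Proof of Corollary~\ref{cor:universal}}

Maximizing (\ref{eq:trivial}) over $h$ gives the two bounds with exponent $s/(2s+1)$. For the remaining bound, consider one scale in $\Rm(nB)$. If $\ell<1/B$, its term is at most $Ch^s\le CB^{-s(s+1)}$. Otherwise, at most $CB$ windows contribute. Their concatenated maximizers satisfy $\|\beta\|_\infty\le h^s$ and $\|\beta\|_2^2\le C/(nh)$, so the term is at most $C\Rs(n)$. The last claim follows from Theorem~\ref{th:main}, because the proof of the lower bound $c(n^{-1/2}+\Rs(n))$ did not use the memory constraint. \qed

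\subsection{Proof of Corollary~\ref{cor:smooth}}

(a) Without atoms, integration by parts gives $\|c_h\|_1\le Ch$, so every term in (\ref{eq:rates}) is $O(n^{-1/2})$. With an atom, the upper bound is in Corollary~\ref{cor:universal}. For the lower bound, apply Lemma~\ref{lem:wavelet}(b) at the atom, with $h$ a small multiple of $n^{-1/(2s+1)}$. The resulting wavelet meets no other atom, and the density contributes $O(h)$. Its coefficient is therefore at least $c$ in absolute value, which gives $\Rs(n)\ge c\min\{h^s,(nh)^{-1/2}\}$.

(b) We have $|c_{h,i}|\le Ch^{1+\gamma}$, except for a bounded number of indices near $\tau$ and $1-\tau$, where $|c_{h,i}|\le Ch$. Thus $\|c_h\|_2^2\le Ch$ and $\Rs(n)\le Cn^{-1/2}$. The functional $\mathcal K$ is subadditive in $c$, and $\ell^{-1/2}=h^{-\gamma_s}$. Summing over the windows gives
\[
\Rm(t)\le Ct^{-1/2}+C\sup_h\min\{h^{s+\gamma},\ h^{\gamma-\gamma_s}t^{-1/2}\}.
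\]
If $\gamma\ge\gamma_s$, this is at most $Ct^{-1/2}$. Otherwise the supremum is at most the value where the two expressions cross, at $h=t^{-1/(2s+2\gamma_s)}$. This gives the stated bound.

(c) Let $\mu$ have density $1+\epsilon\sum_hh^\gamma\sum_i\psi(z/h-i)$, where the sums run over the wavelets supported in $[1/4,3/4]$. The term of scale $h$ is $O(h^\gamma)$ and has derivative $O(h^{\gamma-1})$, so the density is $\gamma$-H\"older. For small $\epsilon$ it is at least $1/2$, and both assumptions hold with $\tau=1/8$. By orthogonality, $c_{h,i}=\epsilon h^{1+\gamma}$ for these wavelets, and there are at least $c/h$ of them at each small scale. The choice $\beta_i=\min\{h^s,(2t\ell)^{-1/2}\}$ on these indices is feasible for $\Rm(t)$. Taking $h\asymp t^{-1/(2s+2\gamma_s)}$ gives $\Rm(t)^2\ge c\,t^{-(s+\gamma)/(s+\gamma_s)}$. The bound on $B$ follows from Theorem~\ref{th:lower}. \qed

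\subsection{Proof of Corollary~\ref{cor:jumps}}

The function $w$ is constant on $(0,1/4)$ and on $(3/4,1)$. An interval of length $1/8$ contains at most $(K+3)/4\le5K/8$ atoms. Both assumptions therefore hold.

We have $\|c_h\|_2^2\le\|c_h\|_1\|c_h\|_\infty\le C(h+1/K)$. Hence
\[
\Rs(n)\le Cn^{-1/2}+C\sup_h\min\{h^s,(nKh)^{-1/2}\}\le C(nK)^{-s/(2s+1)},
\]
where $n^{-1/2}\le(nK)^{-s/(2s+1)}$ because $K\le n^{1/(2s)}$. With Corollary~\ref{cor:universal}, this proves the upper bound.

For the lower bound, let $t=n\min\{B,K\}$ and let $h$ be a small multiple of $t^{-1/(2s+1)}$. By the restriction on $K$, the windows at all scales up to $Ch$ have length at most a small multiple of $1/K$. The wavelets of one window thus meet at most one atom. By Lemma~\ref{lem:wavelet}(b) and the pigeonhole principle, there is a scale $h'\asymp h$ at which at least $cK$ atoms each produce a coefficient of absolute value at least $c/K$. Select one such index for each of these atoms. The selected indices lie in distinct windows. Give them weights $\beta_i$ of the matching sign and of size $\min\{h'^s,(th')^{-1/2}\}\asymp t^{-s/(2s+1)}$. This vector is feasible for $\Rm(nB)$ if $B\le K$, and for $\Rs(n)$ if $B>K$. In both cases, $\langle\beta,c_{h'}\rangle\ge c\,t^{-s/(2s+1)}$. \qed

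\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2020)]{acharya2020}
J.~Acharya, C.~L. Canonne, and H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on Information Theory}, 66(12), 2020.

\bibitem[Barnes et~al.(2020)]{barnes2020}
L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Bickel and Ritov(1988)]{bickel1988}
P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a, Series A}, 50(3), 1988.

\bibitem[Cao et~al.(2026)]{cao2026}
H.~Cao, J.-Q. Hu, and J.~Hu. Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751, 2026.

\bibitem[Cormode and Vesel\'y(2020)]{cormode2020}
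G.~Cormode and P.~Vesel\'y. A tight lower bound for comparison-based quantile summaries. In \emph{Symposium on Principles of Database Systems}, 2020.

\bibitem[Daubechies(1992)]{daubechies1992}
I.~Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem[Diakonikolas et~al.(2019)]{diakonikolas2019}
I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, and S.~Rao. Communication and memory efficient testing of discrete distributions. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Donoho and Liu(1991)]{donoho1991}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III. \emph{Annals of Statistics}, 19(2), 1991.

\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Glynn et~al.(2021)]{glynn2021}
P.~W. Glynn, Y.~Peng, M.~C. Fu, and J.-Q. Hu. Computing sensitivities for distortion risk measures. \emph{INFORMS Journal on Computing}, 33(4):1520--1532, 2021.

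\bibitem[Guha and McGregor(2009)]{guha2009}
S.~Guha and A.~McGregor. Stream order and order statistics: Quantile estimation in random-order streams. \emph{SIAM Journal on Computing}, 38(5), 2009.

\bibitem[Hu et~al.(2022)]{hu2022}
J.~Hu, Y.~Peng, G.~Zhang, and Q.~Zhang. A stochastic approximation method for simulation-based quantile optimization. \emph{INFORMS Journal on Computing}, 34(6), 2022.

\bibitem[Jiang et~al.(2025)]{jiang2025}
J.~Jiang, B.~Heidergott, J.~Hu, and Y.~Peng. Stochastic approximation methods for distortion risk measure optimization. arXiv:2510.04563, 2025.

\bibitem[Jiang, Heidergott, and Peng(2025)]{jiang2025b}
J.~Jiang, B.~Heidergott, and Y.~Peng. Quantile-boosted stochastic approximation. In \emph{Winter Simulation Conference}, 2025.

\bibitem[Karnin et~al.(2016)]{karnin2016}
Z.~Karnin, K.~Lang, and E.~Liberty. Optimal quantile approximation in streams. In \emph{Symposium on Foundations of Computer Science}, 2016.

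\bibitem[Parmas et~al.(2026)]{parmas2026}
P.~Parmas, Y.~Kim, K.~Matsutani, S.~Takashiro, S.~Nishimori, T.~Kojima, Y.~Iwasawa, and Y.~Matsuo. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096, 2026.

\bibitem[Raz(2016)]{raz2016}
R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In \emph{Symposium on Foundations of Computer Science}, 2016.

\bibitem[Russo and Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[Shamir(2014)]{shamir2014}
O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Vijayan and Prashanth(2021)]{vijayan2021}
N.~Vijayan and L.~A. Prashanth. Policy gradient methods for distortion risk measures. arXiv:2107.04422, 2021.

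\end{thebibliography}
\end{document}
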